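# A Short Proof of Admissibility and Minimaxity in Estimating the Smaller of Two Ordered Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_i\sim\mathcal N(\theta_i,\sigma_i^2)$, $i=1,2$, be independent, with known positive variances and $\theta_1\le\theta_2$. We give a short, self-contained proof that the Pitman estimator of $\theta_1$ is admissible and minimax under squared-error loss, with minimax value $\sigma_1^2$. The estimation error, multiplied by the likelihood, is the divergence of an explicit vector field on the parameter space. Integration over half-discs then gives admissibility, and the same calculation for $Y_1$ over discs gives the minimax value. No sequence of Bayes estimators and no general admissibility or minimax theorem is used. A separate elementary argument gives explicit dominators of three competing estimators.

*Key words:* admissibility; minimaxity; ordered normal means; Pitman estimator; divergence theorem.

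*AMS classifications:* 62C15; 62C20; 62F30.

## 1 Introduction

An order relation between two populations lets an observation from one of them improve inference about the other. Once such an improvement is found, two questions remain. Can it be improved again? And can any estimator do better in the worst case?

We consider these questions for independent observations $Y_i\sim\mathcal N(\theta_i,\sigma_i^2)$, $i=1,2$, with known positive variances. The mean $\theta_1$ is to be estimated under squared-error loss, given that $\theta_1\le\theta_2$. For the Pitman estimator, the posterior mean under the uniform prior on this half-plane, both answers are negative. This result goes back to Cohen and Sackrowitz (1970). It is Theorem 4.4 of van Eeden and Zidek (1998), the central optimality theorem of that paper, and our aim is to simplify its proof.

Van Eeden and Zidek argue for admissibility by the method of Blyth (1951). They import the hard step, an $o(1/n)$ estimate for a difference of Bayes risks, from Katz (1961). For minimaxity they refer to Kumar and Sharma (1988), who extend a theorem of Blumenthal and Cohen (1968). General theory offers another route, through the recurrence criterion of Brown (1971), the domination theorem of Hartigan (2004) and the minimax theorem of Marchand and Strawderman (2012). On either route much of the work lies in the results quoted.

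The closest antecedent of our argument is the differential-inequality method of Hodges and Lehmann (1951) and Karlin (1958). For a single real parameter, Zidek (1970) obtained conditions of Karlin's type for formal Bayes estimators, and Ghosh and Meeden (1977) applied Karlin's argument in truncated spaces. What we add is an explicit bounded vector field, tangent to the line $\theta_1=\theta_2$, with which the method applies directly on the half-plane. Because the field is tangent, the order restriction contributes no boundary term.

Section 2 puts the estimators in convenient co-ordinates. Section 3 states the results, and Section 4 compares the argument with earlier ones. All proofs are in the Appendix.

## 2 The Estimators in Standard Co-ordinates

Write $\sigma^2=\sigma_1^2+\sigma_2^2$, $a=\sigma_1\sigma_2/\sigma$ and $b=\sigma_1^2/\sigma$, so that $a^2+b^2=\sigma_1^2$. We use a standardized form of the rotation employed by Cohen and Sackrowitz and by van Eeden and Zidek:

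$$
X_1=\frac{\sigma_2^2Y_1+\sigma_1^2Y_2}{\sigma\sigma_1\sigma_2},\qquad X_2=\frac{Y_2-Y_1}{\sigma}.
$$

These variables are uncorrelated and have unit variance. Their mean $\mu=(\mu_1,\mu_2)$ ranges over $H=\{\mu:\mu_2\ge0\}$, and

$$
Y_1=aX_1-bX_2,\qquad \theta_1=a\mu_1-b\mu_2 .
$$

With $\phi$ and $\Phi$ the standard normal density and distribution function, $X=(X_1,X_2)$ has density

$$
p=p(x,\mu)=\phi(x_1-\mu_1)\,\phi(x_2-\mu_2).
$$

Under the uniform prior on $H$, the posterior of $\mu_1$ is $\mathcal N(x_1,1)$ and that of $\mu_2$ is $\mathcal N(x_2,1)$ truncated to $[0,\infty)$. The latter has mean $x_2+h(x_2)$, where $h=\phi/\Phi$. The Pitman estimator is therefore

$$
\delta_P=Y_1-b\,h(X_2). \tag{2.1}
$$

An estimator is any real measurable function $\delta$ of the data, and its risk is $R(\delta,\mu)=\mathcal E_\mu(\delta-\theta_1)^2$. All comparisons of risk are on $H$. Randomized rules need no separate treatment, since replacing one by its conditional mean given the data cannot increase its risk.

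The competitors studied by van Eeden and Zidek have the form $\delta_t=aX_1-b\,t(X_2)$. They are listed below, with $\tau=\sigma_2^2/\sigma_1^2$, $W=Y_2-Y_1$ and $x_+=\max(x,0)$.

| Estimator | Definition | $t(x)$ |
|---|---|---|
| unrestricted, $\delta_{ULE}$ | $Y_1$ | $x$ |
| maximum likelihood, $\delta_{MLE}$ | $Y_1+\min(W,0)/(1+\tau)$ | $x_+$ |
| minimum, $\delta_{MIN}$ | $\min(Y_1,Y_2)$ | $x_++\tau(-x)_+$ |
| weighted likelihood, $\delta_{WLE}$ | $Y_1+\sigma_1^2W/(\sigma^2+CW_+^2)$, $C>0$ | $Cx_+^3/(1+Cx_+^2)$ |

The Pitman estimator corresponds to $t(x)=x+h(x)$. By independence,

$$
R(\delta_t,\mu)=a^2+b^2\,\mathcal E_\mu\big(t(X_2)-\mu_2\big)^2. \tag{2.2}
$$

## 3 Admissibility and Minimaxity

The results below hold in the model of Section 2 for all known $\sigma_1,\sigma_2>0$. The first is the main theorem.

**Theorem 3.1** *The estimator $\delta_P$ is admissible and minimax for $\theta_1$, and*

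$$
\inf_\delta\,\sup_{\mu\in H}R(\delta,\mu)=\sigma_1^2 .
$$

*In fact, if $R(\delta,\mu)\le R(\delta_P,\mu)$ for all $\mu\in H$, then $\delta=\delta_P$ almost everywhere.*

The other two theorems settle the same questions for the competitors and play no part in the proof of Theorem 3.1. They recover Theorems 4.5 and 4.3 of van Eeden and Zidek.

**Theorem 3.2** *Both $\delta_{ULE}$ and $\delta_{MLE}$ are minimax. The estimator $\delta_{MIN}$ is minimax if and only if $\tau\le1$.*

For inadmissibility, van Eeden and Zidek appeal to a necessary condition of Brown (1986) and to the known inadmissibility of the maximum likelihood estimator of a non-negative normal mean. Dominators of the latter were found by Shao and Strawderman (1996). Here one construction handles all three cases.

**Theorem 3.3** *Each of $\delta_{MLE}$, $\delta_{MIN}$ and $\delta_{WLE}$ (with $C>0$) is dominated by an explicit estimator whose risk is strictly smaller at every point of $H$. Moreover, $\delta_{t^*}$ dominates $\delta_{MLE}$ whenever $t^*(X_2)$ dominates $(X_2)_+$ as an estimator of $\mu_2\ge0$.*

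## 4 Discussion

The proof of Theorem 3.1 rests on the monotonicity of $h$, the divergence theorem and the Cauchy–Schwarz inequality. We record what this saves and what is borrowed.

**Admissibility.** There are no approximating Bayes estimators to compute and no rate of convergence to establish. Continuity of the risk is not needed either. The priors of van Eeden and Zidek (1998) remain improper in $\mu_1$, so the Bayes risks they compare are infinite and the comparison needs further justification. That issue does not arise here, since we integrate risks only over bounded sets. Our last step uses the divergence of $\int^\infty dr/r$, as does Stein's (1956) proof of admissibility for an unrestricted bivariate normal mean.

**Minimaxity.** The lower bound comes from the same identity as admissibility. The upper bound is the known risk formula for $\delta_P$, given by Al-Saleh (1997) for equal variances and by van Eeden and Zidek in general. We obtain it by integrating one derivative.

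**The vector field.** The function $k$ in Lemma A.1 is the Stein kernel of the truncated normal posterior (see Stein 1986). The proof needs only its formula.

**Inadmissibility.** Lemma A.2 is suggested by the theorem that admissible estimators of a normal mean are generalized Bayes (Sacks 1963; Brown 1986). Such an estimator has the form $t=M'/M$ with $M$ a Laplace transform, so the numbers $M(j)$ obey moment inequalities. The lemma turns a violation of one of these inequalities into a dominator, without using that theorem.

## A Appendix

The main theorem needs one lemma. Divergences are taken in $\mu$, with the data $x$ held fixed.

**Lemma A.1** *Let*

$$
u=(a,-b),\qquad v=(a,-bk),\qquad k=1-\frac{h(x_2)}{h(x_2-\mu_2)} .
$$

*Then*

$$
(Y_1-\theta_1)\,p=\operatorname{div}(pu),\qquad (\delta_P-\theta_1)\,p=\operatorname{div}(pv). \tag{A.1}
$$

*On $H$ both $u$ and $v$ have length at most $\sigma_1$, and on the line $\mu_2=0$ the field $v$ is tangent to that line.*

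*Proof.* The first identity follows from $\partial p/\partial\mu_i=(x_i-\mu_i)p$. The second then follows from (2.1), because

$$
p(v-u)=\big(0,\ b\,h(x_2)\,\phi(x_1-\mu_1)\,\Phi(x_2-\mu_2)\big)
$$

has divergence $-b\,h(x_2)\,p$. The function

$$
\frac1{h(z)}=\int_0^\infty e^{zs-s^2/2}\,ds \tag{A.2}
$$

is increasing, so $0\le k\le1$ on $H$ and $|v|\le|u|=\sigma_1$. Finally, $k=0$ when $\mu_2=0$. □

### PROOF OF THEOREM 3.1

*1. The risk of $\delta_P$.* Since $h'(z)=-h(z)\big(z+h(z)\big)$,

$$
\frac{d}{dz}\big[h(z)\phi(z-\mu_2)\big]=-h(z)\big(h(z)+2z-\mu_2\big)\phi(z-\mu_2).
$$

This derivative integrates to zero over the line, as (A.2) gives $h(z)\le e^{|z|+1/2}$. Hence, by (2.2),

$$
R(\delta_P,\mu)-\sigma_1^2
=b^2\,\mathcal E_\mu\big[h(X_2)\big(h(X_2)+2X_2-2\mu_2\big)\big]
=-b^2\mu_2\,\mathcal E_\mu h(X_2)\le0. \tag{A.3}
$$

*2. A boundary identity.* Let $(\delta_0,w)$ be either $(Y_1,u)$ or $(\delta_P,v)$, and let $\delta$ have risk at most $\sigma_1^2$ on $H$. Put $f=\delta-\delta_0$ and $Q(\mu)=\mathcal E_\mu f^2$. Both risks are at most $\sigma_1^2$, so $Q\le4\sigma_1^2$. Expanding the square and using (A.1) gives

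$$
R(\delta_0,\mu)-R(\delta,\mu)+Q(\mu)=-2\,\mathcal E_\mu\big[f\,(\delta_0-\theta_1)\big]=-2\int f(x)\operatorname{div}(pw)\,dx .
$$

Integrate over a disc or half-disc $D\subset H$ with outward unit normal $n$, and apply the divergence theorem for each fixed $x$. This yields

$$
\int_D\big[R(\delta_0,\mu)-R(\delta,\mu)+Q(\mu)\big]\,d\mu=-2\int_{\partial D}\mathcal E_\mu[f\,w\cdot n]\,ds. \tag{A.4}
$$

By Lemma A.1 and the Cauchy–Schwarz inequality,

$$
\mathcal E_\mu|f\,w\cdot n|\le\sigma_1\sqrt{Q(\mu)}\le2\sigma_1^2 . \tag{A.5}
$$

The same bounds hold for $\mathcal E_\mu|f\,(\delta_0-\theta_1)|$. They justify both changes in the order of integration leading to (A.4).

*3. Minimaxity.* Suppose that $R(\delta,\mu)\le\sigma_1^2-\varepsilon$ on $H$ for some $\varepsilon>0$. Take $\delta_0=Y_1$, whose risk is $\sigma_1^2$, and let $D\subset H$ be a disc of radius $r$. Then (A.4) and (A.5) give

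$$
\varepsilon\pi r^2\le8\pi\sigma_1^2r,
$$

which is false for large $r$. The minimax value is therefore at least $\sigma_1^2$, and by (A.3) $\delta_P$ attains this value.

*4. Admissibility.* Suppose that $R(\delta,\mu)\le R(\delta_P,\mu)$ on $H$. Take $\delta_0=\delta_P$ and $D=D_r=\{\mu\in H:|\mu|\le r\}$. Let $\Gamma_r$ be the semicircular part of the boundary, and put $A(r)=\int_{D_r}Q\,d\mu$. Polar co-ordinates show that $A$ is locally absolutely continuous, with $A'(r)=\int_{\Gamma_r}Q\,ds$ for almost every $r$.

The diameter contributes nothing to (A.4), since $v\cdot n=0$ there. Thus, for almost every $r$,

$$
A(r)^2\le\Big(2\sigma_1\int_{\Gamma_r}\sqrt Q\,ds\Big)^2\le4\pi\sigma_1^2\,r\,A'(r).
$$

If $A(r_0)>0$ for some $r_0>0$, then for every $r_1>r_0$,

$$
\frac1{A(r_0)}\ge\int_{r_0}^{r_1}\frac{A'(r)}{A(r)^2}\,dr\ge\frac{\log(r_1/r_0)}{4\pi\sigma_1^2}.
$$

This is impossible as $r_1\to\infty$. So $A\equiv0$, and $Q(\mu)=0$ for some $\mu$. Since $p>0$, it follows that $\delta=\delta_P$ almost everywhere, and the two risk functions coincide. □

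### PROOF OF THEOREM 3.2

Let $t(x)=x-c\min(x,0)$. By (2.2),

$$
R(\delta_t,\mu)-\sigma_1^2=b^2\,\mathcal E_\mu\Big[\big(c(c-2)X_2^2+2c\mu_2X_2\big)I(X_2<0)\Big].
$$

This is non-positive on $H$ when $0\le c\le2$, and positive at $\mu_2=0$ when $c>2$. The estimators $\delta_{ULE}$, $\delta_{MLE}$ and $\delta_{MIN}$ correspond to $c=0$, $1$ and $1+\tau$. The result follows because the minimax value is $\sigma_1^2$. □

The second lemma is used only for Theorem 3.3.

**Lemma A.2** *Let $t$ be continuous with at most linear growth, and put $M(x)=\exp\int_0^xt(s)\,ds$. Suppose that*

$$
P(z)=\sum_{j=-2}^2c_jz^j\ge0\quad\text{for } z\ge1,\qquad L=\sum_{j=-2}^2c_jM(j)<0 .
$$

*Define*

$$
q(x)=\frac{\sum_jc_jM(j)\,I(j\le x<2)}{M(x)\phi(x)},\qquad \eta=-\frac L{M(2)},\qquad B=\int q^2\phi\,dx .
$$

*If $\varepsilon>0$ and $\varepsilon B<2\eta$, then $R(\delta_{t-\varepsilon q},\mu)<R(\delta_t,\mu)$ for every $\mu\in H$.*

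*Proof.* Write $m=\mu_2\ge0$ and $G(x)=e^{mx}/M(x)$. Since $G'=(m-t)G$ and $\phi(x-m)=\phi(x)e^{mx-m^2/2}$,

$$
\begin{aligned}
e^{m^2/2}\,\mathcal E_\mu\big[q(X_2)\big(t(X_2)-m\big)\big]
&=\sum_jc_jM(j)\big(G(j)-G(2)\big)\\
&=P(e^m)+\eta e^{2m}\ \ge\ \eta e^{2m}.
\end{aligned}
$$

The function $q$ is bounded and vanishes outside $[-2,2]$, so $e^{m^2/2}\,\mathcal E_\mu q(X_2)^2\le Be^{2m}$. By (2.2),

$$
R(\delta_{t-\varepsilon q},\mu)-R(\delta_t,\mu)\le b^2e^{2m-m^2/2}\big(\varepsilon^2B-2\varepsilon\eta\big)<0. \qquad\square
$$

### PROOF OF THEOREM 3.3

For $\delta_{MLE}$ and $\delta_{WLE}$, the function $t$ is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Hence $M(-1)=M(0)=1<M(1)$. Take

$$
P(z)=(1-z^{-1})(z-K)^2,\qquad K=\frac{M(2)}{M(1)-1}.
$$

Then $P\ge0$ on $[1,\infty)$ and

$$
L=M(2)-M(1)-2K\big(M(1)-1\big)=-M(1)-M(2)<0 .
$$

For $\delta_{MIN}$ we have $M(x)=e^{-\tau x^2/2}$ when $x\le0$. The choice $P(z)=(z^{-1}-e^{-\tau/2})^2$ gives $L=e^{-2\tau}-e^{-\tau}<0$.

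Lemma A.2 now supplies a dominator in each case. The last assertion of the theorem is immediate from (2.2). □
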